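# Learning the Kernel Metric Can Double the Effective Action Dimension in Off-Policy Evaluation of Deterministic RL Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learned kernel metric can help off-policy evaluation (OPE) of a deterministic policy with actions in $\mathbb R^d$. Our model is a finite-state discounted MDP with Gaussian reward noise and a known behavior policy that covers the target actions. At each state, the action Hessian of the target Q-function is bounded by a matrix with known eigenvalues and unknown eigenvectors. For a fixed dimension, state space, behavior policy and discount $\gamma$, we determine the minimax sample complexity up to constants. It has a phase transition at $\gamma=1/3$.

Suppose that only $k<d$ action directions matter and that transitions are unrestricted. Accuracy $\varepsilon$ costs $\varepsilon^{-2-k/2}$ samples when the metric is given, and a logarithmic factor more when it is learned and $\gamma<1/3$. For $\gamma\ge1/3$ it costs $\varepsilon^{-2-\min(2k,d)/2}$. The lower bound holds for every estimator, even with two states, known transitions and two candidate metrics. If transitions are $\Lambda$-Lipschitz in the action, the extra cost is capped at order $\Lambda^{\min(2k,d)}/\varepsilon^2$, which is also sharp.

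## 1 Introduction

A deterministic policy with continuous actions has no importance ratio with respect to a behavior density. A standard remedy is to spread each target action over a kernel. Lee et al. (2024) apply this remedy to in-sample fitted Q evaluation. Their optimal bandwidth gives mean squared error of order $n^{-4/(d+4)}$ for the temporal difference (TD) update. They then reduce the bias with a Mahalanobis metric computed from the Hessian of the current Q-function. In their experiments, this metric learns to ignore dummy action dimensions.

It is natural to hope that a good enough metric learner would remove the dummy dimensions from the rate altogether. Regression theory supports this hope, since an unknown orientation costs only a logarithm there. In an MDP, however, the metric is read from a Q-function that was itself estimated with the metric. The guarantees of Lee et al. hold for a fixed network or a fixed metric, so they leave open whether this loop has a statistical cost.

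We show that it does, and we compute the cost for finite state spaces under Assumptions 1–3 below.

1. **A lower bound.** For every $\gamma\ge1/3$, we construct two MDPs whose Q-functions call for different metrics and whose values have opposite signs. Their data differ appreciably only at actions that are close to the target in *both* metrics. With unrestricted transitions, every estimator therefore pays twice for the most curved half of the action directions.
2. **A matching estimator.** An in-sample estimator attains this bound up to constants. For $\gamma<1/3$, it pays only the logarithmic price known from regression, so the threshold is exact.

For example, with $d=2$, $\gamma\ge1/3$ and unrestricted transitions, no method improves on the isotropic kernel by more than a constant factor in the worst case. These are minimax statements. The hard MDPs have transition probabilities that change quickly with the action, and Theorem 1 quantifies how smoother transitions reduce the cost.

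## 2 Related Work

**Kernel relaxation and metric learning for OPE.** Kallus & Zhou (2018) use kernels to evaluate deterministic policies in bandits. Kallus & Uehara (2020) obtain MDP estimators whose rate does not deteriorate with the horizon. Lee et al. (2022, 2024) learn the kernel metric in bandits and in MDPs, building on Noh et al. (2010). Minimax bounds with continuous actions are known for bandit evaluation (Mou et al., 2023), treatment effects (Kim & Wang, 2026) and policy learning (Haußmann et al., 2026). Those bounds concern a given smoothness class. To our knowledge, the cost of an unknown metric under bootstrapping has not been determined.

**Structural adaptation in regression.** Goldenshluger & Lepski (2008) select among rotated kernels by comparing their convolutions. Lepski & Serdyukova (2014) and Serdyukova (2026) give pointwise lower bounds for an unknown orientation. The logarithm in our theorem is this known phenomenon. Our estimator uses convolution comparisons in its first stage and a tournament in the style of Birgé (2006) in its second.

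**Error amplification in offline RL.** When structure is assumed only of the Q-function, Bellman backups can amplify errors geometrically (Wang et al., 2021; Amortila et al., 2020). Chen et al. (2021) find a hard regime for linear features when the feature dimension exceeds $\gamma^{-2}$. Foster et al. (2022) prove hardness under coverage by using many states. Our construction also uses amplification, but its source is different. Each of our two candidate classes has the oracle complexity when taken alone, and the extra cost comes entirely from choosing between them.

## 3 Background

The MDP has a state set $\mathcal S$ of size $N\ge2$, actions in $\mathbb R^d$ with $d\ge2$, mean rewards $|R|\le1$, transition kernel $P$ and discount $\gamma\in[0,1)$. We measure actions from the target action, so the target policy plays $a=0$ at every state. Write $PW(s,a)=\sum_{s'}P(s'|s,a)W(s')$. The target's value functions satisfy

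$$Q=R+\gamma PV,\qquad V(s)=Q(s,0).$$

The data are $n$ independent transitions $(s,a,r,s')$. The state $s$ is uniform, $a\sim\mu(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The reward $r$ is $R(s,a)$ plus independent standard Gaussian noise. A logged next action could be simulated from $\mu$, so we omit it. Vectors indexed by states carry the maximum norm $\|\cdot\|$.

### 3.1 In-sample backups

For a candidate value function $W$, let

$$F_W=R+\gamma PW=Q+\gamma P(W-V).$$

For a kernel $\kappa$, possibly signed, write $\langle\kappa,f\rangle=\int f\,d\kappa$. If $\kappa$ has a density supported where $\mu>0$, an unbiased estimate of $\langle\kappa,F_W(s,\cdot)\rangle$ is

$$\widehat T_s(\kappa,W)=\frac Nn\sum_{i=1}^n\mathbf 1\{s_i=s\}\frac{\kappa(a_i)}{\mu(a_i|s)}\big(r_i+\gamma W(s_i')\big).$$

This estimate never queries a fitted Q-function at an unlogged action.

### 3.2 Kernel metrics

For $G\succeq I$, let $K_G$ be the uniform density on $\{z:z^\top Gz\le1/25\}$. The matrix $G$ combines bandwidth and metric, and corresponds to $A/h^2$ in Lee et al. (2024). Juxtaposition of kernels, or of a kernel and a function, denotes convolution. The point mass at zero is $\delta$. We write $\|\kappa\|_1$ for total variation norm and $\|\kappa\|_\infty$ for the supremum of the absolute density.

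## 4 The Cost of Learning the Metric

### 4.1 Sample complexity

**Assumption 1.** The behavior density is known. For positive constants $\mu_-,\mu_+,c_\mu$,
$$\mu_-\mathbf 1\{|a|\le1\}\le\mu(a|s)\le\mu_+e^{-c_\mu|a|^2}.$$

**Assumption 2.** Each $Q(s,\cdot)$ is twice continuously differentiable, and $-M_s\preceq\nabla_a^2Q(s,a)\preceq M_s$ for all $a$. Here $\nabla_a^2$ is the Hessian, and $M_s$ is symmetric with known eigenvalues $m_1\ge\dots\ge m_d\ge0$.

**Assumption 3.** For a known $\Lambda\in[1,\infty]$, we have $\|P(\cdot|s,a)-P(\cdot|s,b)\|_1\le\Lambda|a-b|$. The value $\Lambda=\infty$ means no restriction.

The eigenvectors of $M_s$ are the unknown local metric. Since $Q$ is bounded, it is constant along the null space of $M_s$, so zero eigenvalues describe dummy directions. Lee et al. (2024) place their smoothness assumptions on Q-functions and not on transitions, which corresponds to $\Lambda=\infty$.

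Let $n^*(\varepsilon)$ be the least $n$ for which some estimator achieves $\|\widehat V-V\|\le\varepsilon$ with probability at least $3/4$ on every such MDP. Let $n_{\rm or}(\varepsilon)$ be the same quantity when the matrices $M_s$ are given. Define

$$\lambda_j=\sqrt{1+\frac{m_j}{\varepsilon}},\qquad v_1=\prod_{j=1}^d\lambda_j,\qquad v_2=\prod_{j=1}^d\min\{\lambda_{\lceil j/2\rceil},\Lambda\},\qquad \ell=\log\frac{2\lambda_1}{\lambda_d}.$$

Throughout, $0<\varepsilon\le1/4$. The constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d$, $N$, $\gamma$ and the constants in Assumption 1.

**Theorem 1.** *Under Assumptions 1–3, $n_{\rm or}(\varepsilon)\asymp v_1/\varepsilon^2$ for every $\gamma<1$, whereas*

$$n^*(\varepsilon)\asymp\begin{cases}\ell v_1/\varepsilon^2,&0\le\gamma<1/3,\\[2pt](\ell v_1+v_2)/\varepsilon^2,&1/3\le\gamma<1.\end{cases}$$

The number $1/\lambda_j$ is the kernel width that direction $j$ tolerates at bias $\varepsilon$. The oracle pays $\lambda_1\lambda_2\lambda_3\lambda_4\cdots$, the inverse volume of the ideal kernel. With $\Lambda=\infty$ and $\gamma\ge1/3$, a learner pays $\lambda_1\lambda_1\lambda_2\lambda_2\cdots$ instead.

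**Corollary 1.** *Under Assumptions 1–2, with $\Lambda=\infty$, the following hold.*

*(a) If $\gamma\ge1/3$, then $n^*/n_{\rm or}\asymp\prod_{j\le d/2}\lambda_j/\lambda_{d+1-j}$.*

*(b) Let $m_1=\dots=m_k=1$ and $m_{k+1}=\dots=m_d=0$, where $1\le k<d$. Then*

$$n_{\rm or}\asymp\varepsilon^{-2-k/2},\qquad n^*\asymp\begin{cases}\varepsilon^{-2-k/2}\log(1/\varepsilon),&\gamma<1/3,\\ \varepsilon^{-2-\min(2k,d)/2},&\gamma\ge1/3.\end{cases}$$

Both results follow from Propositions 1, 2 and 4 (see Appendix A.5).

### 4.2 Lower bounds

Let $B_1$ be diagonal with entries $\frac1{16}\min\{m_j/\varepsilon,\Lambda^2\}$, and let $B_2$ have the same entries in reverse order. Put

$$b_i(a)=e^{-a^\top B_ia/2},\qquad u=1-2(1-b_1)(1-b_2).$$

Label two of the states $+1$ and $-1$. Let $\sigma$ be the label of the current state, with $\sigma=1$ at all other states. The next state lies in $\{+1,-1\}$ and has mean $\sigma u(a)/(3\gamma)$. Since $|u|\le1$, this defines a transition kernel whenever $\gamma\ge1/3$. The MDPs $\mathcal M_+$ and $\mathcal M_-$ share this kernel and have rewards

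$$R_\pm=2\varepsilon\sigma\,(b_1-b_2\pm b_1b_2).\tag{1}$$

**Proposition 1.** *Let $\gamma\ge1/3$. Both MDPs satisfy Assumptions 2–3, and*

$$Q_+=\varepsilon\sigma(4b_1-1),\qquad Q_-=\varepsilon\sigma(1-4b_2),\qquad V_\pm=\pm3\varepsilon\sigma.\tag{2}$$

*Under Assumption 1, if $n\le cv_2/\varepsilon^2$, no estimator of $V(+1)$ is $\varepsilon$-accurate with probability $3/4$ in both MDPs.*

To see the mechanism, take $d=2$, $k=1$ and $\Lambda=\infty$. Then $b_1$ and $b_2$ are narrow ridges that cross at the target action. Both ridges appear in the reward. In $\mathcal M_+$, the continuation value cancels the second ridge, so the second coordinate is a dummy. In $\mathcal M_-$, it cancels the first ridge. Each metric thus produces a value function that confirms that metric. Only the crossing term $b_1b_2$ reveals which explanation is true (proof in Appendix A.1).

The proof also covers data collected along trajectories. Moreover, the Q-function of every policy, and every Bellman iterate started at zero, has Hessian norm at most $Cm_1$ in both MDPs. These iterates therefore satisfy the bounded-curvature hypothesis in the error bound of Lee et al. (2024).

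The remaining lower bounds already arise in regression (proof in Appendix A.2).

**Proposition 2.** *Under Assumptions 1–3, for every $\gamma<1$, we have $n_{\rm or}\ge cv_1/\varepsilon^2$ and $n^*\ge c\ell v_1/\varepsilon^2$.*

### 4.3 Kernels and an optimal estimator

Among symmetric matrices with eigenvalues $\lambda_1^2,\dots,\lambda_d^2$, choose a maximal subset $\mathcal G$ that is $\lambda_d^2$-separated in operator norm. A volume comparison gives $|\mathcal G|\le(1+2\lambda_1^2/\lambda_d^2)^{d^2}$, so $\log|\mathcal G|\le C\ell$. For each $s$, some $G_s\in\mathcal G$ satisfies

$$I+M_s/\varepsilon\preceq G_s+\lambda_d^2I\preceq2G_s.\tag{3}$$

We need a kernel that has small bias whenever *either* of two metrics is correct. For $G,G'\in\mathcal G$, put $D=K_G+K_{G'}-K_GK_{G'}$. Let $U$ be uniform on the centered ball of radius $\tau=(1-\gamma)/(8\Lambda)$, with $U=\delta$ if $\Lambda=\infty$. Define $\kappa_{G,G'}$, $v$ and $\bar\gamma<1$ by the following table.

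| Discount | $\kappa_{G,G'}$ | $v$ | $\bar\gamma$ |
|---|---|---|---|
| $\gamma<1/3$ | $D$ | $v_1$ | $3\gamma$ |
| $\gamma\ge1/3$ | $K_{G+G'}[\delta-(\delta-U)(\delta-D)]$ | $v_1+v_2$ | $\gamma(3-\gamma)/2$ |

**Proposition 3.** *Under Assumptions 2–3, the kernel $\kappa=\kappa_{G,G'}=\kappa_{G',G}$ has the following properties.*

*(a) It is even and supported in $\{|a|\le4/5\}$, with $\|\kappa\|_1\le7$ and $\|\kappa\|_\infty\le Cv$.*

*(b) If $G=G_s$, then $\|(\kappa-\delta)Q(s,\cdot)\|_\infty\le\varepsilon$.*

*(c) For all $W,W'$ and $s$, $|\langle\kappa,F_W(s,\cdot)-F_{W'}(s,\cdot)\rangle|\le\bar\gamma\|W-W'\|$.*

This proposition explains the threshold (proof in Appendix A.3). The kernel $D$ has the oracle variance, but its total variation can approach three. It is therefore guaranteed to contract only when $3\gamma<1$. The kernel $K_{G+G'}$ always contracts, but it is narrow in both metrics. Proposition 1 shows that no other method escapes this trade-off.

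**The estimator.** Let $\mathcal C=\{W:\|W\|\le1/(1-\gamma)\}$ and $\mathcal W=\mathcal C\cap\varepsilon\mathbb Z^{\mathcal S}$. Split the data into halves, with backups $\widehat T^{(1)}$ and $\widehat T^{(2)}$.

1. *Learn a metric for each candidate value.* For $W\in\mathcal W$ and $s\in\mathcal S$, choose
$$\widehat G_s(W)\in\arg\min_{G\in\mathcal G}\ \max_{G',G''\in\mathcal G}\big|\widehat T^{(1)}_s\big((\kappa_{G,G'}-\delta)K_{G''},W\big)\big|.$$
2. *Compare candidates in pairs.* For $W,W'\in\mathcal W$, set $\kappa^s=\kappa_{\widehat G_s(W),\widehat G_s(W')}$ and
$$\widehat\rho(W|W')=\max_s\big|W(s)-\widehat T_s^{(2)}(\kappa^s,W)\big|.$$
Say that $W'$ *beats* $W$ if $\widehat\rho(W'|W)\le\widehat\rho(W|W')$.
3. *Select.* Output a minimizer $\widehat V\in\mathcal W$ of
$$\operatorname{rad}(W)=\max\{\|W'-W\|:W'\text{ beats }W\}.$$

**Proposition 4.** *Under Assumptions 1–3, if $n\ge C(\ell v_1+v)/\varepsilon^2$, then $\|\widehat V-V\|\le C\varepsilon$ with probability at least $3/4$. If the matrices $M_s$ are given, $n\ge Cv_1/\varepsilon^2$ suffices.*

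The search over metrics uses only kernels with the oracle variance. This is why $\ell$ does not multiply $v_2$ (proof in Appendix A.4).

### 4.4 Finite horizons and optimal targets

In episodic problems, the amplification appears as a factor exponential in the horizon. Consider an undiscounted $H$-step MDP with $N$ states per step, and $n$ transitions from each step, sampled as in Section 3.

**Proposition 5.** *Impose Assumptions 1–2 at each step, with $\Lambda=\infty$. Estimating the first-step values to accuracy $\varepsilon$ with probability $3/4$ requires*
$$n\ge c\,\varepsilon^{-2}\min\{9^Hv_1,\ v_2\}.$$
*If the metrics are given, $n\ge CH^{5+d/2}v_1/\varepsilon^2$ suffices. The constants do not depend on $H$.*

The doubling disappears if the target is known to be optimal, because relaxation can then only lower its value.

**Proposition 6.** *Under Assumptions 1–2, suppose that $Q(s,a)\le Q(s,0)$ for all $s$ and $a$. Then, for every $\gamma<1$, $C\ell v_1/\varepsilon^2$ samples suffice for accuracy $\varepsilon$ with probability $3/4$.*

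The proofs are in Appendices A.6 and A.7.

## 5 Examples

### 5.1 Dummy action dimensions

The pendulum experiment of Lee et al. (2024) has one relevant action dimension and $\gamma=0.95$. For our worst-case class with these parameters and $\Lambda=\infty$, the sample sizes have the following orders. The last column is the oracle bound applied with $M_s=m_1I$.

| Dummy dimensions | Metric given | Best learner | Isotropic kernel |
|---|---|---|---|
| $1$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $d-1$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2-d/2}$ |

In this class, metric learning can remove every dummy dimension except one.

### 5.2 Full-rank metrics

Let $m_d\ge\varepsilon$, $\gamma\ge1/3$, $\Lambda=\infty$, and let $d$ be even. All three sample sizes then have the form $\varepsilon^{-2}(\bar m/\varepsilon)^{d/2}$. For the isotropic kernel, $\bar m=m_1$. For the oracle, $\bar m$ is the geometric mean of all eigenvalues. For the best learner, it is the geometric mean of the largest $d/2$ eigenvalues.

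### 5.3 Lipschitz transitions

In the setting of Corollary 1(b), take $k\le d/2$, $\gamma\ge1/3$ and a general $\Lambda$. Theorem 1 gives

$$n^*\asymp\varepsilon^{-2}\Big[\varepsilon^{-k/2}\log(1/\varepsilon)+\min\{\Lambda^{2k},\varepsilon^{-k}\}\Big].$$

Full doubling occurs when $\Lambda\ge\varepsilon^{-1/2}$, that is, when transitions can change substantially within one kernel width. For fixed finite $\Lambda$, the first term dominates as $\varepsilon\to0$. The oracle's cost does not depend on $\Lambda$.

## 6 Conclusion

In the model studied here, learning a metric through Bellman backups can be polynomially harder than learning it in regression, and the change occurs exactly at $\gamma=1/3$. With unrestricted transitions, the number of relevant action dimensions is effectively doubled, up to the ambient dimension. The upper bounds are statistical: our estimator enumerates a grid whose size is exponential in $N$, and we have not optimized the dependence on $N$, $d$ or $\gamma$.

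## Appendix A: Derivations and Proofs

Every lower bound uses the same reduction. Suppose that the values under two hypotheses lie in intervals more than $2\varepsilon$ apart. An estimator that is $\varepsilon$-accurate with probability $3/4$ then forces the two data laws to have total variation distance at least $1/2$. This remains true when one hypothesis is a mixture.

**Lemma 1.** *For $B\succeq0$, the function $b_B(a)=e^{-a^\top Ba/2}$ satisfies*
$$-B\preceq\nabla^2b_B\preceq B,\qquad|\nabla b_B|\le\|B\|_{\rm op}^{1/2},\qquad\int b_B(a)\mu(a|s)\,da\le C\det(I+B)^{-1/2}.$$

*Proof.* Put $t=a^\top Ba$. Then $\nabla^2b_B=e^{-t/2}(Baa^\top B-B)$, and Cauchy–Schwarz gives $0\preceq Baa^\top B\preceq tB$. Also $|\nabla b_B|\le\|B\|_{\rm op}^{1/2}\sqrt t\,e^{-t/2}$. Both $te^{-t/2}$ and $\sqrt t\,e^{-t/2}$ are at most one. By Assumption 1, the integral is at most $\mu_+(2\pi)^{d/2}\det(2c_\mu I+B)^{-1/2}$. ∎

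**Lemma 2.** *Fix $W\in\mathcal C$ and a kernel $\kappa$ supported in the unit ball, with $\|\kappa\|_1\le8$ and $\|\kappa\|_\infty\le w$. For $0<t\le2/(1-\gamma)$,*
$$\Pr\big(|\widehat T_s(\kappa,W)-\langle\kappa,F_W(s,\cdot)\rangle|\ge t\big)\le2e^{-cnt^2/w}.$$

*Proof.* The backup is an average of $n$ independent copies of a variable $X$. If $\xi$ is standard Gaussian, then for integers $p\ge2$,
$$\mathbb E|X|^p\le8\,(Nw/\mu_-)^{p-1}\,\mathbb E\big(|\xi|+(1-\gamma)^{-1}\big)^p\le p!\,C^pw^{p-1}.$$
Bernstein's inequality gives the tail bound $2\exp(-cnt^2/(w(1+t)))$, and $t$ is bounded by a constant. ∎

### A.1 Proof of Proposition 1

**Values.** Expanding gives $u=-1+2b_1+2b_2-2b_1b_2$. For $V_\pm=\pm3\varepsilon\sigma$, the transition rule gives $\gamma PV_\pm=\pm\varepsilon\sigma u$. Adding (1), we obtain

$$R_++\gamma PV_+=\varepsilon\sigma(4b_1-1),\qquad R_-+\gamma PV_-=\varepsilon\sigma(1-4b_2).$$

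At $a=0$ these expressions equal $V_+$ and $V_-$. The Bellman equation has a unique solution, so (2) holds.

**Assumptions.** Since $b_1,b_2\in[0,1]$, we have $|R_\pm|\le2\varepsilon\le1$. By Lemma 1,
$$\pm\nabla^2Q_+\preceq4\varepsilon B_1\preceq\operatorname{diag}(m_1,\dots,m_d).$$
The same bound holds for $Q_-$ with the diagonal reversed. Lemma 1 also gives $|\nabla u|\le2|\nabla b_1|+2|\nabla b_2|\le\Lambda$. Assumption 3 follows because
$$\|P(\cdot|s,a)-P(\cdot|s,b)\|_1=\frac{|u(a)-u(b)|}{3\gamma}.$$

**Information.** Only the rewards differ, and $R_+-R_-=4\varepsilon\sigma b_1b_2$. Conditionally on any state, one transition has Kullback–Leibler divergence

$$8\varepsilon^2\int b_1^2b_2^2\,\mu(a|s)\,da\le C\varepsilon^2\det(I+2B_1+2B_2)^{-1/2}.$$

The $j$th diagonal entry of $I+2B_1+2B_2$ is at least $\frac18\min\{\lambda_i,\Lambda\}^2$, where $i=\min\{j,d+1-j\}$. As $j$ ranges over $1,\dots,d$, these indices form the same multiset as $\lceil j/2\rceil$. The divergence is therefore at most $C\varepsilon^2/v_2$. For $n\le cv_2/\varepsilon^2$, Pinsker's inequality gives total variation below $1/2$. The values differ by $6\varepsilon$, which proves the claim. ∎

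We also justify the two remarks after the proposition. The divergence bound holds at every state, so the chain rule extends it to $n$ steps of trajectories under $\mu$.

For the second remark, each Q-function or iterate in question has the form $R_\pm+\gamma PW$ with $\|W\|\le2\varepsilon/(1-\gamma)$. This is a linear combination of $1$, $b_1$, $b_2$ and $b_1b_2$ with coefficients of size at most $C\varepsilon$. By Lemma 1, each of these functions has Hessian norm at most $m_1/\varepsilon$.

### A.2 Proof of Proposition 2

Make every state absorbing and set $R(s,a)=f(a)$. Then $\nabla^2Q=\nabla^2f$ and $V=f(0)/(1-\gamma)$. The null hypothesis is $f=0$.

For $i=1,\dots,J$, let $M^{(i)}$ be $\operatorname{diag}(m_1,\dots,m_d)$ rotated through $\theta_i=i\pi/(2J)$ in the plane of coordinates $1$ and $d$. The alternatives are
$$f_i=3\varepsilon\,b_{M^{(i)}/(3\varepsilon)}.$$
By Lemma 1 they satisfy the assumptions, and their values are at least $3\varepsilon$.

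Let $L_i$ be the likelihood ratio against the null, and put $G^{(i)}=I+M^{(i)}/\varepsilon$. Since $0\le f_if_j\le1$, Gaussian noise and Lemma 1 give

$$\mathbb E_0L_iL_j=(\mathbb Ee^{f_if_j})^n\le e^{2n\mathbb Ef_if_j}\le\exp\big(Cn\varepsilon^2\det(G^{(i)}+G^{(j)})^{-1/2}\big).$$

With $q=\lambda_1/\lambda_d$, computing the $2\times2$ block shows that

$$\det(G^{(i)}+G^{(j)})=2^dv_1^2\Big[1+\tfrac14(q-q^{-1})^2\sin^2(\theta_i-\theta_j)\Big].$$

Put $x=Cn\varepsilon^2/v_1$ and $\bar L=J^{-1}\sum_iL_i$. The total variation distance between the null and the mixture is at most $\frac12(\mathbb E_0\bar L^2-1)^{1/2}$. It is thus enough to show that $\mathbb E_0\bar L^2<2$.

For $J=1$, this holds when $x\le1/2$. Both hypotheses then satisfy Assumption 2 with the same matrix, which proves the oracle bound. It also proves the bound on $n^*$ when $q$ is below any fixed constant.

For $q\ge2$, take $J=\lfloor\sqrt q\rfloor$. If $i\ne j$, then $|\sin(\theta_i-\theta_j)|\ge1/J$, so the bracket is at least $q/16$. When $x\le\frac14\log q$,

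$$\mathbb E_0\bar L^2\le\frac{e^x}{J}+e^{4x/\sqrt q}\le2q^{-1/4}+e^{(\log q)/\sqrt q}.$$

The right side is below two once $q$ exceeds an absolute constant. ∎

### A.3 Proof of Proposition 3

**(a)** Symmetry and evenness follow from the definition. The kernel $U$ and every $K_G$ with $G\succeq I$ are supported in $\{|a|\le1/5\}$. Each term of $\kappa$ has at most four such factors, which gives the support bound.

We have $\|K_G\|_\infty\le C\sqrt{\det G}$. Hence $\|D\|_1\le3$ and $\|D\|_\infty\le Cv_1$, which settles the case $\gamma<1/3$.

For $\gamma\ge1/3$, write
$$\kappa=K_{G+G'}U+K_{G+G'}(\delta-U)D.$$
The second term has total variation norm at most six and density at most $Cv_1$. The first is a probability density, and it remains to bound its supremum.

Let $g_1\ge\dots\ge g_d$ be the eigenvalues of $G+G'$. The support of $K_{G+G'}$ is an ellipsoid with semi-axes $e_j=1/(5\sqrt{g_j})$. Its intersection with any ball of radius $\tau$ has volume at most $\prod_j2\min\{e_j,\tau\}$. Dividing by the volumes of the ellipsoid and the ball gives

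$$\|K_{G+G'}U\|_\infty\le C\prod_j\min\{\sqrt{g_j},\Lambda\}.$$

This bound also holds when $\Lambda=\infty$. Weyl's inequality gives $g_{2i}\le g_{2i-1}\le2\lambda_i^2$, so the right side is at most $Cv_2$.

**(b)** By (3), $\pm\nabla^2Q(s,\cdot)\preceq2\varepsilon G_s$. For any $\widetilde G\succeq G_s$, Taylor's formula and the evenness of $K_{\widetilde G}$ give

$$\|(K_{\widetilde G}-\delta)Q(s,\cdot)\|_\infty\le\varepsilon/25.\tag{4}$$

Since $\delta-D=(\delta-K_{G'})(\delta-K_G)$ and $G=G_s$, we obtain $\|(\delta-D)Q(s,\cdot)\|_\infty\le2\varepsilon/25$. This settles the case $\gamma<1/3$. For $\gamma\ge1/3$, apply (4) also to $G+G'$. The total bias is at most $\varepsilon/25+4\varepsilon/25$.

**(c)** Put $\Delta=W-W'$ and $f=P\Delta(s,\cdot)$. Then $F_W(s,\cdot)-F_{W'}(s,\cdot)=\gamma f$ and $\|f\|_\infty\le\|\Delta\|$. For $\gamma<1/3$, use $\|D\|_1\le3$.

For $\gamma\ge1/3$, Assumption 3 gives $\|(\delta-U)f\|_\infty\le(1-\gamma)\|\Delta\|/8$. When $\Lambda=\infty$, the left side is zero. Since $\|\delta-D\|_1\le4$,
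$$|\langle\kappa,f\rangle|\le\Big(1+\frac{1-\gamma}{2}\Big)\|\Delta\|.$$
Multiplying by $\gamma$ proves the claim. ∎

### A.4 Proof of Proposition 4

Fix a nonrandom $W^\circ\in\mathcal W$ with $\|W^\circ-V\|\le\varepsilon$. Then $\|F_{W^\circ}-Q\|_\infty\le\varepsilon$.

**First stage.** Each kernel $\psi=(\kappa_{G,G'}-\delta)K_{G''}$ is supported in the unit ball, with $\|\psi\|_1\le8$ and $\|\psi\|_\infty\le Cv_1$. Apply Lemma 2 at $W^\circ$ with $t=\varepsilon$, and take a union bound over the $N|\mathcal G|^3$ statistics. If $n\ge C\ell v_1/\varepsilon^2$, then with probability at least $7/8$,

$$|\widehat T_s^{(1)}(\psi,W^\circ)-\langle\psi,Q(s,\cdot)\rangle|\le9\varepsilon\qquad\text{for all }s\text{ and }\psi.$$

Condition on a first half of the data for which this holds, and write $\widehat G=\widehat G_s(W^\circ)$. By Proposition 3(b), the selection criterion at $G_s$ is at most $10\varepsilon$. The criterion at $\widehat G$ is no larger. Taking $G''=G_s$ gives

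$$|\langle(\kappa_{\widehat G,G'}-\delta)K_{G_s},Q(s,\cdot)\rangle|\le19\varepsilon.$$

By (4), removing the factor $K_{G_s}$ changes the left side by at most $8\varepsilon/25$. Therefore

$$|\langle\kappa_{\widehat G,G'},Q(s,\cdot)\rangle-V(s)|\le20\varepsilon\qquad\text{for all }s\text{ and all }G'\in\mathcal G.\tag{5}$$

We need no guarantee on the metrics learned for other candidates.

**Second stage.** Define $\rho$ like $\widehat\rho$, with each backup replaced by its conditional expectation. Fix $W'\in\mathcal W$ and put $t=\|W'-W^\circ\|$. By (5) and Proposition 3(c),
$$\rho(W^\circ|W')\le22\varepsilon.$$
The two residuals in a comparison use the same kernels. Proposition 3(c) and the triangle inequality therefore give
$$\rho(W'|W^\circ)+\rho(W^\circ|W')\ge(1-\bar\gamma)t.$$

Let $C_0=88/(1-\bar\gamma)$. If $t\ge C_0\varepsilon$, then
$$\rho(W'|W^\circ)-\rho(W^\circ|W')\ge(1-\bar\gamma)t/2.$$
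Such a $W'$ can beat $W^\circ$ only if one of $2N$ backups deviates from its mean by at least $(1-\bar\gamma)t/4$. By Lemma 2 and Proposition 3(a), this has probability at most $4Ne^{-cnt^2/v}$.

Distances in $\mathcal W$ are multiples of $\varepsilon$, and at most $(2j+1)^N$ candidates lie at distance $j\varepsilon$ from $W^\circ$. For $n\ge Cv/\varepsilon^2$, it follows that

$$\Pr\big(\operatorname{rad}(W^\circ)\ge C_0\varepsilon\big)\le4N\sum_{j\ge1}(2j+1)^Ne^{-cn\varepsilon^2j^2/v}\le\frac18.$$

One of $\widehat V$ and $W^\circ$ beats the other, so
$$\|\widehat V-W^\circ\|\le\max\{\operatorname{rad}(\widehat V),\operatorname{rad}(W^\circ)\}=\operatorname{rad}(W^\circ).$$
Thus $\|\widehat V-V\|\le(C_0+1)\varepsilon$ with probability at least $3/4$.

**Given metrics.** Skip the first stage and use $\kappa^s=K_{I+M_s/\varepsilon}$ in every comparison. This is a probability density bounded by $Cv_1$, and its bias on $Q(s,\cdot)$ is at most $\varepsilon$. The second-stage argument applies with $v=v_1$ and $\bar\gamma=\gamma$. ∎

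### A.5 Proofs of Theorem 1 and Corollary 1

Propositions 1 and 2 give the lower bounds. For the upper bounds, apply Proposition 4 with $\varepsilon/C$ in place of $\varepsilon$. This changes $v_1$, $v_2$ and $\ell$ by at most constant factors.

When $\Lambda=\infty$,
$$\frac{v_2}{v_1}=\prod_{j\le d/2}\frac{\lambda_j}{\lambda_{d+1-j}}\ge\frac{\lambda_1}{\lambda_d}\ge\frac\ell2,$$
which proves Corollary 1(a). In part (b), we have $v_1\asymp\varepsilon^{-k/2}$, $v_2\asymp\varepsilon^{-\min(2k,d)/2}$ and $\ell\asymp\log(1/\varepsilon)$. ∎

### A.6 Proof of Proposition 5

**Lower bound.** Keep $b_1$, $b_2$ and $u$ from Section 4.2, and let the next label have mean $\sigma u(a)$. Put $\varepsilon_t=3^{1-t}\varepsilon$. At steps $t<H$, use the rewards (1) with prefactor $2\varepsilon_t$. At step $H$, use $R_+=3\varepsilon_H\sigma b_1$ and $R_-=-3\varepsilon_H\sigma b_2$.

If $V_{t+1}=\pm3\varepsilon_{t+1}\sigma$, then $PV_{t+1}=\pm\varepsilon_t\sigma u$. Backward induction and the calculation in Appendix A.1 give (2), with prefactor $\varepsilon_t$, at every $t<H$. Assumption 2 holds at all steps by Lemma 1. The first-step values differ by $6\varepsilon$.

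Since $\sum_t\varepsilon_t^2\le2\varepsilon^2$ and $\int b_i^2\mu\le C/v_1$, the total divergence is at most
$$Cn\varepsilon^2\big(v_2^{-1}+9^{-H}v_1^{-1}\big).$$
Pinsker's inequality gives the lower bound.

**Given metrics.** Run backward induction with the backups of Section 3.1, taking $\gamma=1$ and kernels $K_{I+HM_s/\varepsilon}$. Clip each estimate to $[-H,H]$. Each kernel has bias at most $\varepsilon/(25H)$ and density at most $CH^{d/2}v_1$.

The data at step $t$ are independent of $\widehat V_{t+1}$. Apply the proof of Lemma 2 to the targets divided by $H$. It shows that, with probability at least $3/4$, all $NH$ sampling errors are at most $\varepsilon/(2H)$ once
$$n\ge CH^{4+d/2}\log(2H)\,v_1/\varepsilon^2.$$
The kernels are probability densities, so errors add across steps and total at most $\varepsilon$. ∎

### A.7 Proof of Proposition 6

The operator
$$\mathcal TW(s)=\max_{G\in\mathcal G}\langle K_G,F_W(s,\cdot)\rangle$$
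is a $\gamma$-contraction. Optimality of the target gives $\mathcal TV\le V$, and (4) gives $\mathcal TV\ge V-\varepsilon$.

Let $\widehat{\mathcal T}$ be its empirical version. The error of each backup is affine in $W$, so its largest absolute value on $\mathcal C$ occurs at one of the $2^N$ vertices. For $n\ge C\ell v_1/\varepsilon^2$, Lemma 2 and a union bound give
$$\sup_{W\in\mathcal C}\|\widehat{\mathcal T}W-\mathcal TW\|\le\varepsilon$$
with probability at least $3/4$.

Let $\widehat V$ minimize $\|\widehat{\mathcal T}W-W\|$ over $\mathcal C$. On this event the minimum is at most $2\varepsilon$, so $\|\mathcal T\widehat V-\widehat V\|\le3\varepsilon$. Contraction then gives $(1-\gamma)\|\widehat V-V\|\le4\varepsilon$. Rescaling $\varepsilon$ as in Appendix A.5 completes the proof. ∎
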